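\documentclass[11pt]{article}
\usepackage[hmargin=2.5cm,vmargin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{S\arabic{lem}}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{Minimax Separation Bounds for Class Number Selection in
Semiparametric Class-Specific Index Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semiparametric class-specific index regression leaves the response function, the
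error density, and the covariate-dependent class membership probabilities
unspecified. We study how far apart the classes must be for their number to be
selected consistently, uniformly over the model. With at most $K\ge3$ classes, no
procedure succeeds unless the separation is of larger order than $n^{-1/(6K-8)}$,
even when the response function is known to be exponential. The corresponding
threshold for Gaussian location mixtures is $n^{-1/(4K-4)}$. Our example comes
from a B-spline whose Radau quadrature nodes lie among its own knots. We prove
upper bounds for class-specific intercepts, one uniform covariate, a smooth
increasing and strongly convex response function, Lipschitz membership
probabilities bounded below, and errors with enough bounded moments. When the gaps
between intercepts are of comparable size, a minimum-distance selector attains the
lower bound if the response function is known, and succeeds above
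$n^{-1/(8K-10)}$ if it is not. In the same setting, with all three functions
unknown and without comparable gaps, the exact threshold for testing $j$
well-separated classes against $k>j$ classes is $n^{-1/(2\lfloor k/j\rfloor+2)}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Regression data are often pooled from subpopulations whose labels were never
recorded. Switching regressions \citep{quandt} and mixtures of experts
\citep{jacobs} describe such data through a latent class variable, and fitting
them requires a choice of the number of classes. \citet{teng} recently proposed a
semiparametric version in which the classes share an unknown response function and
an unknown error density, and the membership probabilities are unknown functions
of the covariates. They show that an information criterion selects the number of
classes consistently, provided that the latent partition is recovered exactly.
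Their local oracle theory asks that the class coefficients be separated by a
multiple of $n^{-2/5}/\log n$ (their assumption A7). As they point out, exact
recovery cannot be expected when the classes overlap. This leaves open how much
separation is needed by a procedure that sees only the covariates and the response.

We show that uniformly consistent selection among at most $K\ge3$ classes requires
a separation of larger order than $n^{-1/(6K-8)}$. The example uses class-specific
intercepts, the log link, and nearly normal errors. We then prove upper bounds in
the intercept model with one covariate and an increasing, strongly convex response
function, under the regularity conditions of Section~\ref{sec:model}. If the gaps
between intercepts are comparable, the lower bound is attained when the response
function is known, and separation above $n^{-1/(8K-10)}$ suffices when it is
unknown. Finally, with every nuisance function unknown, we find the exact
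threshold for testing $j$ well-separated classes against $k$ classes. It is
$n^{-1/(2\lfloor k/j\rfloor+2)}$, which becomes $n^{-1/(2k+2)}$ for the test of
homogeneity.

For mixtures with a parametric kernel, the corresponding rates are well
understood. \citet{hk} established the minimax rate $n^{-1/(4K-2)}$ for a
$K$-atom mixing distribution under strong identifiability, and \citet{wy} obtained
$n^{-1/(4K)}$ for Gaussian mixtures with an unknown common variance. Closest to
our question, \citet{gn} determined the minimax error rates for the order of a
Gaussian location mixture in every dimension. For fixed $K$ and dimension, their
separation threshold is $n^{-1/(4K-4)}$. It reflects the fact that measures with
$K$ and $K-1$ atoms can share at most $2K-3$ moments. Our two regression models
share $3K-5$ conditional moments at every covariate value. \citet{nlrh} derived
separation-dependent estimation rates for Gaussian location-scale mixtures. The
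quotient $\lfloor k/j\rfloor$ already appears in their analysis of a shared
covariance, and for the same reason as here: a change in the common noise must be
offset near every true component.

Work on mixtures of regressions with an unspecified error density has addressed
identification and consistent estimation \citep{hy,kl,ay}, while \citet{huang}
studied covariate-dependent proportions with normal errors. We know of no earlier
separation rate for class number selection when both are unknown. It is their
combination that matters: if the error density is known, or if the membership
probabilities are constant, our upper bound returns to $n^{-1/(4K-4)}$
(Remark~\ref{rem:both}). Our proofs borrow the moment-matching bound of
\citet{wy}, the rescaling and compactness strategy of \citet{hk}, and an
interpolation theorem of \citet{as}. The new ingredients are the fixed-point
quadrature rule of Lemma~\ref{lem:radau} and the bounds of Lemma~\ref{lem:rigid}
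on how many cumulant differences can stay fixed under dilation.

Section~\ref{sec:model} specifies the model. Section~\ref{sec:select} gives the
bounds for class number selection, and Section~\ref{sec:test} treats the testing
problem. Section~\ref{sec:end} states what remains open. Notation, assumptions,
and proofs are in the Appendix.

\section{Class-Specific Index Regression with Shrinking Separation}\label{sec:model}

We observe $n$ independent copies of $(X,Y)$, where
\begin{align}
Y=m(X+\gamma_C)+U,\qquad P(C=c\mid X=x)=\pi_c(x),\quad c=1,\dots,k. \label{model}
\end{align}
The class $C$ is latent. The error $U$ is centered, is independent of $(X,C)$, and
has an unknown density. This is the class-specific index density model of
\citet{teng} with class-specific intercepts and one class-invariant covariate,
whose coefficient is normalized to one. Class-specific intercepts are also the
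specification of their two-class simulations and their marketing application.
Lower bounds for \eqref{model} carry over to any number of covariates, because one
may append independent covariates with zero coefficients. Define the separation
and the range of the intercepts by
\begin{align*}
D_\gamma=\min_{c\ne\ell}|\gamma_c-\gamma_\ell|\quad\text{and}\quad
R_\gamma=\max_{c,\ell}|\gamma_c-\gamma_\ell|,
\end{align*}
with $D_\gamma=\infty$ when $k=1$.

Fix a bound $K\ge2$ on the number of classes and a constant $L\ge L_0(K)$, where
$L_0(K)$ is sufficiently large. Let $\cP_k$ be the set of $k$-class models that
satisfy assumptions A1--A4 of Appendix~\ref{app:assume}. These require a uniform
covariate, bounded intercepts, $m'$ and $m''$ between $1/L$ and $L$, Lipschitz
membership probabilities bounded below, and a bounded error moment of order $2N$,
where $N=6K^2$. Let $\cB_k\subset\cP_k$ consist of the models with comparable
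gaps, meaning $R_\gamma\le LD_\gamma$ (assumption A5). The minimax selection risk
at separation $\delta$ is
\begin{align*}
\cR_n(\delta)=\inf_{\hat k}\ \max_{k\le K}\ \sup_{P\in\cB_k:\,D_\gamma\ge\delta}
P(\hat k\ne k).
\end{align*}
We write $\cR_n(\delta;m)$ when all models are restricted to a known response
function $m$. Throughout, $c_0$, $C_0$, and $\delta_0$ are positive constants that
depend only on $(K,L)$ and may change from line to line.

\section{Lower and Upper Bounds for Class Number Selection}\label{sec:select}

\subsection{A Least Favorable Pair of Models}

A change in the error law adds a constant to each conditional cumulant of $Y$. Two
models are therefore hard to distinguish if the conditional cumulants of
$m(X+\gamma_C)$ differ, up to a high order, by amounts that do not depend on the
covariate. Models with $K$ and $K-1$ classes have only $2K-3$ free membership
functions between them. For one special arrangement of the intercepts, they can
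nevertheless match $3K-5$ cumulants in this sense. This yields the following
theorem.

\begin{thm}\label{thm:lower}
Let $K\ge3$. Under assumptions A1--A5, for all $n\ge1$ and $0<\delta\le\delta_0$,
\begin{align*}
\cR_n(\delta)\ge\cR_n(\delta;\exp)\ge\tfrac14\exp\big(-C_0\,n\,\delta^{6K-8}\big).
\end{align*}
Moreover, for every estimator $\widehat R$, there is a model in $\cP_K$ (where A5
is not imposed) with $m=\exp$ such that
$P\big(|\widehat R-R_\gamma|\ge c_0\,n^{-1/(6K-8)}\big)\ge1/4$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The results of \citet{teng} concern fixed parameters and rest on exact or
truth-localized label recovery, so Theorem~\ref{thm:lower} does not contradict
them. It shows that no choice of criterion or penalty can make them uniform at
separations near $n^{-2/5}/\log n$. Its second statement holds with the number of
classes known. For $K\ge5$, the rate in that statement is slower than the rate
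$n^{-1/(4K)}$ for Gaussian mixtures with an unknown variance.

\begin{rem}
For $K=3$, the special arrangement is the golden section. Let $a=(\sqrt5-1)/2$.
For $s\ge1$, let $\wt\xi$ and $\xi_s$ take the values $(0,a,1)$ with probabilities
\begin{align*}
\Big(\frac{a^2}{3},\frac1{3a^2},0\Big)\quad\text{and}\quad
\Big(\frac{a^2}{3},\frac1{3a^2},0\Big)
+\frac1{10s^2}\Big(\frac1a,-\frac1{a^3},\frac1{a^2}\Big),
\end{align*}
respectively. The first four cumulants of $s\xi_s$ exceed those of $s\wt\xi$ by
$0$, $1/10$, $0$, and $-3/100$ for every $s$. With $s=e^x$, a single change of the
error law absorbs these differences at all covariate values. Distinguishing two
classes from three then requires separation above $n^{-1/10}$, compared with
$n^{-1/8}$ for Gaussian location mixtures.
\end{rem}

\subsection{Selecting the Number of Classes by Minimum Distance}

For two laws of $(X,Y)$, define
\begin{align*}
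\dist(P,\wt P)=\max_{1\le r\le N}\ \sup_{0\le x\le1}
\big|\E_P[Y^rI(X\le x)]-\E_{\wt P}[Y^rI(X\le x)]\big|.
\end{align*}
Let $\mathbb P_n$ be the empirical law. Given $\tau>0$, let $\hat k_\tau$ be the
smallest $k\le K$ such that $\inf_{P\in\cB_k}\dist(\mathbb P_n,P)\le\tau$, and set
$\hat k_\tau=K$ if there is none. When $m$ is known, the infimum is restricted to
models with that response function.

\begin{thm}\label{thm:upper}
Let $K\ge2$. Put $\rho=3K-4$ if the response function is known and $\rho=4K-5$ if
it is unknown. Under assumptions A1--A5, for $j<k\le K$, $P\in\cB_k$, and
$\wt P\in\cB_j$, with a common response function in the known case,
\begin{align}
\dist(P,\wt P)\ge c_0\,D_\gamma(P)^{\rho}. \label{inverse}
\end{align}
Consequently, if $\tau\le c_0\delta^\rho/3$, then
$P(\hat k_\tau\ne k)\le C_0/(\sqrt n\,\tau)$ for every $k\le K$ and every
$P\in\cB_k$ with $D_\gamma\ge\delta$.
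\end{thm}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

For $K\ge3$ and $\delta_n\to0$, Theorems~\ref{thm:lower} and~\ref{thm:upper} give
\begin{align}
\cR_n(\delta_n;\exp)\longrightarrow0\quad\text{if and only if}\quad
n^{1/(6K-8)}\delta_n\longrightarrow\infty. \label{sharp}
\end{align}
Thus the exponential function is least favorable, in rate, among known response
functions satisfying A2. For an unknown response function, the condition in
\eqref{sharp} is necessary and $n^{1/(8K-10)}\delta_n\to\infty$ is sufficient.

\begin{rem}\label{rem:both}
Suppose that the two models in \eqref{inverse} have the same error density, or
that both have constant membership probabilities. Then \eqref{inverse} holds with
$\rho=2K-2$, even if their response functions differ; see the end of
Appendix~\ref{app:upper}. Under either restriction, separation above
$n^{-1/(4K-4)}$ suffices.
\end{rem}

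\section{Testing a Well-Separated Model against Additional Classes}\label{sec:test}

Suppose that $j$ clearly distinct classes have been found, and the question is
whether they conceal further classes. For $1\le j<k\le K$, consider
\begin{align*}
H_0:\ P\in\cP_j,\ D_\gamma\ge1/L\qquad\text{against}\qquad
H_1:\ P\in\cP_k,\ D_\gamma\ge\delta.
\end{align*}
The response function, the error density, and the membership probabilities are
unknown under both hypotheses, and A5 is not imposed. Let $\mathcal T_n(\delta)$
be the infimum over tests of the largest error probability under $H_0$ or $H_1$.

\begin{thm}\label{thm:test}
Let $q=\lfloor k/j\rfloor$. Under assumptions A1--A4, for all $n\ge1$ and
$0<\delta\le\delta_0$,
\begin{align*}
\tfrac14\exp\big(-C_0\,n\,\delta^{2q+2}\big)\le\mathcal T_n(\delta)
\le\frac{C_0}{\sqrt n\,\delta^{q+1}}.
\end{align*}
Hence, for $\delta_n\to0$, uniformly consistent tests exist if and only if
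$n^{1/(2q+2)}\delta_n\to\infty$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:test}.
\end{proof}

When $k<2j$, some class is left unsplit and reveals the error law, so the familiar
threshold $n^{-1/4}$ applies. When $k\ge2j$, every class can be split, and all the
splits can imitate the same change in the error law. The case $(j,k)=(1,2)$ has
threshold $n^{-1/6}$. It shows that the exponent $4K-5$ in
Theorem~\ref{thm:upper} is exact for $K=2$.

\section{Concluding Remarks and Future Challenges}\label{sec:end}

Leaving both the error density and the membership probabilities unspecified raises
the sample size needed to select among $K\ge3$ classes from order
$\delta^{-(4K-4)}$ to at least order $\delta^{-(6K-8)}$. Some curvature of $m$ is
needed for any positive result in \eqref{model}. If $m$ is affine and the
membership probabilities are constant, the class effect can be absorbed into $U$,
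and $k$ is not identified.

Two questions are not settled here. First, for an unknown response function and
$K\ge3$, we place the exponent for uniform selection only between $6K-8$ and
$8K-10$. Second, Theorem~\ref{thm:upper} assumes comparable gaps, and we have not
excluded that intercepts merging at several different scales are harder still. In
addition, our upper bounds do not cover class-specific slopes, their constants
come from compactness, and we make no claim about the cost of computing
$\hat k_\tau$.

\appendix
\section*{Appendix}

\section{Summary of Notation}

\begin{center}
\begin{tabular}{@{}p{0.2\textwidth}p{0.75\textwidth}@{}}
\toprule
\textbf{Symbol} & \textbf{Description}\\
\midrule
$G_x$ & Conditional law of $m(X+\gamma_C)$ given $X=x$\\
$M_r(x)$ & Conditional moment $\E[Y^r\mid X=x]$\\
$\kappa_r(G)$ & Cumulant of order $r$ of a probability measure $G$\\
$\cL G(t)$ & Generating function $\int e^{ty}\,dG(y)$; for a random variable, that of its law\\
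$f\equiv g \pmod{t^r}$ & The Taylor coefficients at zero of order less than $r$ agree\\
$\omega_A(y)$ & Node polynomial $\prod_{a\in A}(y-a)$ of a finite set $A$\\
$Z$, $\phi$ & An independent standard normal variable and its density\\
$\wt m,\wt\gamma,\wt G_x,\dots$ & The corresponding quantities of a second model $\wt P$\\
\bottomrule
\end{tabular}
\end{center}

\section{Assumptions}\label{app:assume}

\begin{itemize}
\item[A1.] $X$ is uniform on $[0,1]$, and $\gamma_1,\dots,\gamma_k$ are distinct
points of $[-1,1]$.
\item[A2.] $m$ is twice differentiable on $[-1,2]$, with $|m|\le L$,
$1/L\le m'\le L$, and $1/L\le m''\le L$.
\item[A3.] Each $\pi_c$ is $L$-Lipschitz and satisfies $\pi_c\ge1/L$.
\item[A4.] $U$ is independent of $(X,C)$ and has a density, $\E[U]=0$, and
$\E[U^{2N}]\le L$ with $N=6K^2$.
\item[A5.] $R_\gamma\le LD_\gamma$.
\end{itemize}
Assumption A2 makes the distance between any two class curves strictly increasing
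in $x$. Assumptions A3 and A4 provide compactness and root-$n$ estimation of
integrated moments. Assumption A5 is automatic for $k\le2$.

\section{Technical Lemmas}\label{app:lemmas}

We repeatedly use the invertibility of the Vandermonde matrix: a complex measure
on $r$ given points is determined by its moments of orders $0,\dots,r-1$, and
these moments can be prescribed freely. The first lemma is a form of the
moment-matching bound of \citet{wy}.

\begin{lem}\label{lem:kl}
Let $G$ and $\wt G$ be probability measures on a common interval of length
$b\le1$, with equal moments of all orders less than $\rho$, where $\rho\ge2$. Then
$\KL(G*\phi,\wt G*\phi)\le5b^{2\rho}$.
\end{lem}
\begin{proof}
Translate the common mean to zero. Jensen's inequality gives
$\wt G*\phi\ge e^{-b^2/2}\phi$. Bounding the divergence by the $\chi^2$ divergence
and expanding in Hermite polynomials, we obtain
\begin{align*}
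\KL(G*\phi,\wt G*\phi)\le e^{b^2/2}\sum_{r\ge\rho}\frac1{r!}
\Big(\int y^r\,d(G-\wt G)\Big)^2
\le4e^{1/2}b^{2\rho}\sum_{r\ge2}\frac1{r!}\le5b^{2\rho}.
\end{align*}
\end{proof}

\begin{lem}\label{lem:radau}
Let $K\ge3$ and $h=K-1$. There are a set $A=\{0=a_1<\dots<a_K=1\}$ and a
probability measure $\beta$ with support $\{a_1,\dots,a_{K-1}\}$ such that
\begin{align}
\int p^{(h)}\,d\beta=h!\sum_{c=1}^K\frac{p(a_c)}{\omega_A'(a_c)}
\quad\text{for all polynomials $p$ of degree at most }3K-5. \label{radau}
\end{align}
\end{lem}
\begin{proof}
Fix $a_1=0$ and $a_K=1$, and let $\Sigma$ be the compact convex set of vectors
$a=(a_2,\dots,a_{K-1})$ with $0\le a_2\le\dots\le a_{K-1}\le1$. For $a\in\Sigma$,
let $\nu_a$ be the law of $\sum_cV_ca_c$, where $(V_1,\dots,V_K)$ is uniform on the
probability simplex. This is the B-spline distribution with knots
$a_1,\dots,a_K$. Its support is $[0,1]$, and its moments are polynomials in $a$.

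The Gauss--Radau rule for $\nu_a$ with $K-1$ nodes, one of them fixed at $0$, has
positive weights and is exact through degree $2K-4$. Its other nodes are the zeros
of the monic orthogonal polynomial of degree $K-2$ for the measure $y\,d\nu_a(y)$,
and they are distinct points of $(0,1)$ \citep[Section 1.4]{gautschi}. The
coefficients of this polynomial solve a linear system whose matrix is a positive
definite moment matrix, so they are continuous in $a$. The ordered zeros therefore
define a continuous map from $\Sigma$ to itself. By Brouwer's theorem it has a
fixed point, whose coordinates are distinct and lie in $(0,1)$.

Let $\beta$ be the Radau rule at this fixed point. By the Hermite--Genocchi
formula for divided differences \citep{deboor}, the right-hand side of
\eqref{radau} equals $\int p^{(h)}\,d\nu_a$. Since $p^{(h)}$ has degree at most
$2K-4$, this equals $\int p^{(h)}\,d\beta$.
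\end{proof}

\begin{lem}\label{lem:mimic}
Let $1\le q\le K$. There are a compact interval $S$ with $1$ in its interior, a
smooth function $\mu$ on $S$, and a centered, finitely supported random variable
$W$ with the following property. For each $k'\in\{q,\dots,K\}$, there are random
variables $\xi_s$, $s\in S$, on a fixed $k'$-point set, whose probabilities are
positive and smooth in $s$, such that $s\xi_s$ and $\mu(s)+W$ have the same
moments through order $q$.
\end{lem}
\begin{proof}
Take any $q$-point set $A$ and a variable $\xi$ with support $A$ such that
$\E[\omega_A'(\xi)]\ne0$. A law close to a point mass will do. Put
$W=\xi-\E[\xi]$. The equation $\E[\omega_A((\mu+W)/s)]=0$ holds at
$(\mu,s)=(\E[\xi],1)$, where its derivative in $\mu$ is nonzero. The implicit
function theorem gives a smooth solution $\mu(s)$ near $s=1$.

For $k'=q$, give $a\in A$ the mass $\E[\ell_a((\mu(s)+W)/s)]$, where
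$(\ell_a)_{a\in A}$ is the Lagrange basis. These masses are those of $\xi$ at
$s=1$, so they are positive nearby. They reproduce the expectations under
$(\mu(s)+W)/s$ of all polynomials of degree less than $q$, and of $\omega_A$.
Hence the moments agree through order $q$.

For $k'>q$, add $k'-q$ new atoms of small positive mass to the law of $\xi$. The
map from the masses and locations of the $q$ original atoms to their moments of
orders $0,\dots,2q-1$ has an invertible Jacobian, namely a confluent Vandermonde
matrix with rescaled columns. A small adjustment of these atoms therefore restores
those moments. Since $2q-1\ge q$, this gives the required law at $s=1$. On its
$k'\ge q+1$ support points, the moments of orders $0,\dots,q$ can be prescribed by
a linear change of the masses, which stay positive for $s$ near $1$.
\end{proof}

The next lemma is a case of the theorem of \citet{as}. We include the short proof.

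\begin{lem}\label{lem:birkhoff}
Let $T_0\subset T\subset\mathbb R$ be finite sets with $|T|\ge2$, and let $\iota$
be the number of points of $T_0$ among $\min T$ and $\max T$. Let
$\sigma\in\{0,1\}$ and $2\le h<|T|+\sigma|T_0|$. There is a polynomial $p$ of
degree at most $|T|+(2+\sigma)|T_0|-\iota-1$ such that $p=0$ on $T$,
$\sigma p'=0$ on $T_0$, and $p^{(h)}$ takes any prescribed values on $T_0$.
\end{lem}
\begin{proof}
Add the conditions $p^{(h+1)}=0$ at the points of $T_0$ in
$I=(\min T,\max T)$. There are now $v=|T|+(2+\sigma)|T_0|-\iota$ linear
conditions. It suffices to show that no nonzero $p$ of degree less than $v$ solves
the homogeneous system.

Such a $p$ has at least $|T|+\sigma|T_0|>h$ zeros counted with multiplicity, so
$p^{(h)}\ne0$. By Rolle's theorem, $p'$ has at least $|T|+\sigma|T_0|-1$ distinct
zeros in the closure of $I$. Strictly between two zeros of a nonzero polynomial,
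its derivative has a zero of odd multiplicity. Hence $p^{(h)}$ has at least
$|T|+\sigma|T_0|-h$ distinct zeros of odd multiplicity in $I$. Each point of
$T_0\cap I$ is a zero of $p^{(h)}$ of multiplicity at least two, and of
multiplicity at least three if it is one of those odd zeros. There are $\iota$
further zeros at the endpoints. In total, $p^{(h)}$ has at least $v-h$ zeros,
although its degree is less than $v-h$. This is a contradiction.
\end{proof}

\begin{lem}\label{lem:rigid}
Let $A,B\subset\mathbb R$ with $1\le|B|<|A|\le K$, and let
$\theta_2,\dots,\theta_\rho$ be constants. Suppose that, for infinitely many
$s>0$, there are probability measures $\alpha_s$ and $\beta_s$ with supports
exactly $A$ and $B$ such that
\begin{align}
s^r\{\kappa_r(\alpha_s)-\kappa_r(\beta_s)\}=\theta_r,\qquad r=2,\dots,\rho.
\label{const}
\end{align}
Then
\begin{itemize}
\item[(a)] $\rho<4K-5$;
\item[(b)] $\rho<3K-4$ if also $\kappa_1(\alpha_s)=\kappa_1(\beta_s)$ for all these $s$;
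\item[(c)] $\rho<|A|+1$ if $|B|=1$.
\end{itemize}
\end{lem}
\begin{proof}
Write $k=|A|$ and $j=|B|$. In each case, suppose that \eqref{const} holds with
$\rho$ equal to the stated bound. Then $\rho\ge j+k-1$.

Let $\zeta_s=\kappa_1(\beta_s)-\kappa_1(\alpha_s)$. The translate of $\alpha_s$ by
$\zeta_s$ is not $\beta_s$, so the two measures differ in a moment of order less
than $j+k$. Hence some $\theta_r$ is nonzero, and the first such index $h$
satisfies $2\le h<j+k$. In case (b), the same argument gives $h<|A\cup B|$. In
case (c), $h=2$, because $\alpha_s$ has positive variance. Put
$R(u)=\exp(\sum_{r=h}^\rho\theta_ru^r/r!)$. Then \eqref{const} says that
\begin{align}
e^{\zeta u}\sum_{a\in A}x_ae^{au}\equiv R(\epsilon u)\sum_{b\in B}y_be^{bu}
\pmod{u^{\rho+1}} \label{system}
\end{align}
has a nonzero solution $(x,y)$ at $(\zeta,\epsilon)=(\zeta_s,1/s)$. This is a
linear system of $\rho+1$ equations in $j+k$ unknowns, with coefficients that are
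polynomials in $(\zeta,\epsilon)$. From now on we allow complex solutions.

\emph{Step 1: continuation to $\epsilon=0$.} We find an integer $g\ge1$ and a
formal power series $\zeta(z)$ such that all maximal minors of the system vanish
at $(\zeta(z),z^g)$. In case (b), they vanish at $(0,\epsilon)$ for infinitely
many $\epsilon$, so we take $\zeta(z)=0$ and $g=1$.

In the other cases, consider the minor formed from the derivatives at $u=0$ of
orders $0,\dots,j+k-1$, and expand it along the $k$ columns indexed by $A$. The
subdeterminant with rows $i_1<\dots<i_k$ is $\det[(a+\zeta)^{i_l}]$. It is the
Vandermonde determinant of $A$ times a symmetric polynomial in the $a+\zeta$ of
degree $\sum_li_l-k(k-1)/2$. This degree is at most $jk$, with equality only for
the last $k$ rows, where the polynomial is $\prod_a(a+\zeta)^j$. The complementary
subdeterminant is then, up to sign, the Wronskian at zero of the functions
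$R(\epsilon u)e^{bu}$. Since $R(0)=1$, this is the Vandermonde determinant of $B$.
The minor thus has degree $jk$ in $\zeta$ and a nonzero constant leading
coefficient.

The maximal minors have infinitely many common zeros in $\mathbb C^2$, so they
have a nonconstant common factor. This factor divides the minor just computed, so
it may be taken monic and of positive degree in $\zeta$. By the Newton--Puiseux
theorem, it has a root in $\mathbb C[[\epsilon^{1/g}]]$ for some $g$, as required.

\emph{Step 2: the leading term.} By Step 1, \eqref{system} with
$(\zeta,\epsilon)=(\zeta(z),z^g)$ has a nonzero solution over the field of formal
Laurent series. After multiplication by a power of $z$, its entries are power
series that do not all vanish at $z=0$. Denote the two sums in \eqref{system} by
$P_z(u)$ and $Q_z(u)$.

At $z=0$, we have $e^{\zeta(0)u}P_0\equiv Q_0\pmod{u^{\rho+1}}$. Since
$\rho\ge j+k-1$, the two sides are identical, and both are nonzero. In particular,
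$\zeta(0)\in B-A$ is real. After translating $A$, we may assume that
$\zeta(0)=0$; no translation occurs in case (b). Put $T=A\cup B$ and
$T_0=A\cap B$. Then $Q_0=\sum_{b\in T_0}y_b^0e^{bu}$, with $y^0_{b_0}\ne0$ for some
$b_0\in T_0$.

Let $w\ge1$ be the smaller of $gh$ and the order of vanishing of $\zeta(z)$. Then
\begin{align*}
e^{-\zeta(z)u}R(z^gu)-1=z^w(\lambda_1u+\lambda_hu^h)+O(z^{w+1}),\qquad
(\lambda_1,\lambda_h)\ne(0,0),
\end{align*}
and $\lambda_1=0$ in case (b). Modulo $u^{\rho+1}$, the difference $P_z-Q_z$
equals this expression times $Q_z$. Comparing coefficients of $z^w$, we find
complex numbers $v_a$ such that
\begin{align*}
\sum_{a\in T}v_ae^{au}\equiv(\lambda_1u+\lambda_hu^h)\sum_{b\in T_0}y_b^0e^{bu}
\pmod{u^{\rho+1}}.
\end{align*}
Apply $p(d/du)$ at $u=0$. For every polynomial $p$ of degree at most $\rho$ that
vanishes on $T$,
\begin{align}
\sum_{b\in T_0}y_b^0\big\{\lambda_1p'(b)+\lambda_hp^{(h)}(b)\big\}=0.
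\label{functional}
\end{align}

\emph{Step 3: interpolation.} We exhibit a polynomial that violates
\eqref{functional}. Note that $|T|+|T_0|=j+k$. If $\lambda_h=0$, Hermite
interpolation provides $p$ of degree at most $j+k-1$ with $p=0$ on $T$ and
$p'(b)=I(b=b_0)$ on $T_0$. We may therefore assume that $\lambda_h\ne0$.

In case (c), $T=A$ and $T_0=\{b_0\}$. The polynomial $(y-b_0)\omega_A(y)$ has
degree $k+1$ and a zero of multiplicity exactly two at $b_0$. Since $h=2$, it
violates \eqref{functional}.

In the remaining cases, apply Lemma~\ref{lem:birkhoff} with
$p^{(h)}(b)=I(b=b_0)$, taking $\sigma=1$ in case (a) and $\sigma=0$ in case (b).
Its condition on $h$ was verified at the start of the proof. The degree of $p$ is
at most
\begin{align*}
j+k+(1+\sigma)|T_0|-\iota-1 .
\end{align*}
If $|T_0|\le K-2$, this is at most $3K-4$ for $\sigma=0$ and at most $4K-6$ for
$\sigma=1$. If $|T_0|=K-1$, then $B$ consists of all but one point of $A$, so
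$\iota\ge1$. The two bounds are then $3K-4$ and $4K-5$. In every case
$\deg p\le\rho$, and the left-hand side of \eqref{functional} is
$\lambda_hy_{b_0}^0\ne0$.
\end{proof}

In the last two lemmas, and in the compactness arguments that use them, $n$ merely
indexes sequences $P_n\in\cP_k$ and $\wt P_n\in\cP_j$ with $j,k\le K$. Put
$d_n=\dist(P_n,\wt P_n)$. Call a sequence of functions on a fixed compact interval
or rectangle \emph{regular} if it is uniformly bounded and uniformly Lipschitz.
Write $g_n=O_w(d_n)$ if $\int\psi_ng_n=O(d_n)$ for every regular sequence
$\psi_n$. This property is preserved by sums and by multiplication by regular
sequences.

\begin{lem}\label{lem:weak}
Under assumptions A1--A4, the following hold.
\begin{itemize}
\item[(a)] For $r\le N$, the difference $M_{r,n}-\wt M_{r,n}$ is $O(d_n^{1/2})$
uniformly. It is $O_w(d_n)$ on any subinterval of $[0,1]$ and, as a function of
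either coordinate, on any rectangle in $[0,1]^2$.
\item[(b)] Let $v_n$ and $\wt v_n$ be regular vector-valued sequences in a compact
convex set, and let $\Phi$ be smooth near that set. If $v_n-\wt v_n=O_w(d_n)$,
then $\Phi(v_n)-\Phi(\wt v_n)=O_w(d_n)$.
\end{itemize}
\end{lem}
\begin{proof}
The conditional moments are regular by A2--A4. Their difference $g_n$ has integral
at most $2d_n$ in absolute value over every interval. Integration by parts gives
$g_n=O_w(d_n)$. If $|g_n(x)|=\varepsilon$ at some point, then $g_n$ keeps its sign
and satisfies $|g_n|\ge\varepsilon/2$ on an interval of length $c_0\varepsilon$.
Hence $\varepsilon^2=O(d_n)$, which proves (a). For (b), the difference is the
inner product of $v_n-\wt v_n$ with the regular sequence
$\int_0^1\nabla\Phi(\wt v_n+t(v_n-\wt v_n))\,dt$.
\end{proof}

The following argument compares transforms at two covariate values, a device
familiar from the identification literature \citep[for example,][]{kl}.

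\begin{lem}\label{lem:limit}
Under assumptions A1--A4, suppose that $d_n\to0$. Along a subsequence, in both
models, the intercepts converge, the membership probabilities converge uniformly,
and the response functions converge in $C^1$ to limits with positive, strictly
increasing derivatives. The limits of $G_{n,x}$ and $\wt G_{n,x}$ satisfy
$G_x=\wt G_x$ for every $x\in[0,1]$.
\end{lem}
\begin{proof}
The convergence follows from A1--A3 and the Arzel\`a--Ascoli theorem. We may also
assume that the polynomials $F_n(t)=\sum_{r\le N}\E[U_n^r]t^r/r!$ and their
counterparts $\wt F_n$ converge, to $F$ and $\wt F$. By Lemma~\ref{lem:weak}(a),
$F\,\cL G_x\equiv\wt F\,\cL\wt G_x\pmod{t^{N+1}}$. It follows that
$G_x*\wt G_{x'}$ and $\wt G_x*G_{x'}$ have the same moments through order $N$.
Each has at most $K^2$ atoms, so they are equal. Thus $\cL G_x(t)/\cL\wt G_x(t)$
does not depend on $x$, for any real $t$.

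Factor out the largest atom to write $\cL G_x(t)=w(x)e^{tz(x)}\Lambda_x(t)$, where
$\Lambda_x(t)=1+\sum_cw_c(x)e^{-tg_c(x)}$. Here the $g_c(x)>0$ are the distances
from the largest atom to the others, and each is strictly increasing in $x$. Do
the same for $\wt G_x$. Letting $t\to\infty$ shows that $z-\wt z$ and $w/\wt w$
are constant, so $\Lambda_x/\wt\Lambda_x$ does not depend on $x$.

Suppose that this ratio is not identically one. Then
$\Lambda_x/\wt\Lambda_x-1$ is asymptotic to a nonzero multiple of $e^{-\lambda t}$
as $t\to\infty$, with $\lambda$ free of $x$. For every $x$, the number $\lambda$
must be one of the $g_c(x)$ or $\wt g_\ell(x)$. This is impossible, because each
of these finitely many functions takes the value $\lambda$ at most once. Hence
$G_x$ is a translate of $\wt G_x$. Their means agree because the errors are
centered.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

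Let $h=K-1$ and $\rho=3K-4$, and take $A$ and $\beta$ from Lemma~\ref{lem:radau}.
For $s\in[1,e]$ and a small constant $\eta>0$ depending only on $K$, define
\begin{align*}
\alpha_s(\{a_c\})=\beta(\{a_c\})+\frac{\eta\,h!}{s^h\,\omega_A'(a_c)},\qquad
c=1,\dots,K.
\end{align*}
These masses sum to one, by \eqref{radau} with $p=1$. They are bounded away from
zero, because $\beta(\{a_c\})>0$ for $c<K$ and $\omega_A'(a_K)>0$. By
\eqref{radau}, $\int p\,d\alpha_s=\int(p+\eta s^{-h}p^{(h)})\,d\beta$ whenever
$\deg p<\rho$. Applying this to the Taylor terms of $y\mapsto e^{sty}$ gives
\begin{align}
\cL\alpha_s(st)\equiv(1+\eta t^h)\,\cL\beta(st)\pmod{t^\rho}. \label{factor}
\end{align}
The factor $1+\eta t^h$ does not depend on $s$, so it can be moved into the error.
Let $W_0$ be uniform on the integers in $[-\rho,\rho]$. For small $\eta$, a
perturbation of its masses yields a random variable $W_1$ on the same set with
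\begin{align}
\cL W_1(t)\equiv(1+\eta t^h)\,\cL W_0(t)\pmod{t^\rho}. \label{noise}
\end{align}
Both variables are centered, since $h\ge2$.

For small $\Delta>0$, put $m=\exp$ and $\gamma_c=\log(1+\Delta a_c)$. Define two
models by
\begin{align*}
P:&\quad\text{classes }1,\dots,K, & \pi_c(x)&=\alpha_{e^x}(\{a_c\}), & U&=Z+\Delta W_0,\\
\wt P:&\quad\text{classes }1,\dots,K-1, & \wt\pi_c(x)&=\beta(\{a_c\}), & \wt U&=Z+\Delta W_1.
\end{align*}
If $g$ is the smallest gap in $A$, then $g\Delta/2\le D_\gamma\le R_\gamma\le\Delta$
in both models. They satisfy A1--A5 once $L_0(K)$ is large enough.

Given $X=x$, with $s=e^x$, the response has the law of $s+Z+\Delta(s\xi+W_0)$
under $P$ and of $s+Z+\Delta(s\wt\xi+W_1)$ under $\wt P$. Here $\xi\sim\alpha_s$,
$\wt\xi\sim\beta$, and all the variables are independent. By \eqref{factor} and
\eqref{noise}, the bounded variables in parentheses have equal moments of all
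orders less than $\rho$. Lemma~\ref{lem:kl} and integration over $x$ yield
\begin{align*}
\KL(P,\wt P)\le C_0\Delta^{6K-8}.
\end{align*}
Any test between the two models has maximal error probability at least
\begin{align}
\tfrac14\exp\{-n\,\KL(P,\wt P)\} \label{twopoint}
\end{align}
\citep[Theorem 2.2]{tsybakov}. The choice $\Delta=2\delta/g$ proves the first
statement.

For the second statement, let $\Delta$ be a small multiple of $n^{-1/(6K-8)}$. By
Pinsker's inequality, the two laws of the sample are then within total variation
distance $1/4$. Split class $1$ of $\wt P$ into two equally likely classes with
intercepts $0$ and $\varepsilon<\gamma_2$. For sufficiently small $\varepsilon>0$,
the resulting model lies in $\cP_K$, and its sample law is within total variation
distance $1/2$ of that of $P$. The two ranges differ by
$\gamma_K-\gamma_{K-1}\ge g\Delta/2$. Under one of the two models, therefore, any
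estimator errs by at least $g\Delta/4$ with probability at least $1/4$. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Suppose that \eqref{inverse} fails. Then there are $j<k$ and sequences
$P_n\in\cB_k$ and $\wt P_n\in\cB_j$ with $d_n=o(\delta_n^\rho)$, where
$\delta_n=D_\gamma(P_n)\le2$. In the known case, $m_n=\wt m_n$. Pass to the
subsequence of Lemma~\ref{lem:limit}. The two limiting models have the same number
of distinct intercepts. By A5, this number is $k$ or $1$ for the first model and
$j$ or $1$ for the second. Both numbers must therefore be $1$.

Call the limiting intercepts $\gamma_0$ and $\wt\gamma_0$. Then
$m(x+\gamma_0)=\wt m(x+\wt\gamma_0)$ on $[0,1]$, and
\begin{align*}
s(x)=m'(x+\gamma_0)=\wt m'(x+\wt\gamma_0)
\end{align*}
is positive and strictly increasing. In the known case, $\gamma_0=\wt\gamma_0$.

We now rescale the intercepts. In the unknown case, let $\Delta_n$ be the larger
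of the two ranges, and use the origins $o_n=\gamma_{1,n}$ and
$\wt o_n=\wt\gamma_{1,n}$. In the known case, let $\Delta_n$ be the range of all
$j+k$ intercepts, and use $o_n=\wt o_n=\gamma_{1,n}$. In both cases,
$\delta_n\le\Delta_n\to0$. Along a further subsequence,
\begin{align*}
\frac{\gamma_{c,n}-o_n}{\Delta_n}\longrightarrow a_c\quad\text{and}\quad
\frac{\wt\gamma_{\ell,n}-\wt o_n}{\Delta_n}\longrightarrow b_\ell .
\end{align*}
Let $A$ and $B$ be the sets of these limits, and let $\alpha_x$ and $\beta_x$ be
the laws induced on them by the limiting membership probabilities. By A3, their
supports are exactly $A$ and $B$. By A5, $|A|\in\{1,k\}$ and $|B|\in\{1,j\}$.

Uniformly in $x$, we have
$m_n(x+\gamma_{c,n})=m_n(x+o_n)+\Delta_n\{s(x)a_c+o(1)\}$, and similarly for the
second model. For $2\le r\le\rho$, the difference of the conditional cumulants of
$Y$ of order $r$ is therefore
\begin{align}
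\kappa_r(U_n)-\kappa_r(\wt U_n)
+\Delta_n^r\big[s(x)^r\{\kappa_r(\alpha_x)-\kappa_r(\beta_x)\}+o(1)\big].
\label{cumdiff}
\end{align}
Cumulants are polynomials in moments, so \eqref{cumdiff} is $O_w(d_n)$ by
Lemma~\ref{lem:weak}. Integrate it against a Lipschitz function with integral
zero, divide by $\Delta_n^r$, and use $d_n=o(\Delta_n^r)$. A continuous function
that is orthogonal to all such test functions is constant, so
\begin{align}
s(x)^r\{\kappa_r(\alpha_x)-\kappa_r(\beta_x)\}=\theta_r,\qquad
x\in[0,1],\quad r=2,\dots,\rho, \label{limitconst}
\end{align}
for some constants $\theta_r$. In the known case, \eqref{cumdiff} also holds for
$r=1$, and its constant term vanishes. Integrating against arbitrary Lipschitz
functions then gives $\kappa_1(\alpha_x)=\kappa_1(\beta_x)$.

The equality $|A|=|B|$ could hold only if both sets were singletons. In the
unknown case, one of them has diameter one. In the known case, their union has
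diameter one and the means agree. Hence $|A|\ne|B|$. Since $s(x)$ takes infinitely
many values, \eqref{limitconst} contradicts Lemma~\ref{lem:rigid}(a) in the
unknown case and Lemma~\ref{lem:rigid}(b) in the known case, after exchanging $A$
and $B$ if necessary. This proves \eqref{inverse}.

For the risk bound, symmetrize the empirical process and order the observations by
$X$. Doob's $L^2$ maximal inequality for the resulting partial sums gives
\begin{align}
\E_P[\dist(\mathbb P_n,P)]\le\frac4{\sqrt n}\sum_{r=1}^N\big(\E_P[Y^{2r}]\big)^{1/2}
\le\frac{C_0}{\sqrt n}. \label{empirical}
\end{align}
On the event $\dist(\mathbb P_n,P)\le\tau$, we have $\hat k_\tau\le k$. On the same
event, \eqref{inverse} places every competing model with fewer classes at distance
at least $c_0\delta^\rho-\tau\ge2\tau$ from $\mathbb P_n$, so $\hat k_\tau=k$.
Markov's inequality completes the proof. \qed

\medskip
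To verify Remark~\ref{rem:both}, repeat the argument for the unknown case with
$\rho=2K-2$. If the error laws agree, the constant term in \eqref{cumdiff}
vanishes, so every $\theta_r$ is zero. If the membership probabilities are
constant, \eqref{limitconst} again forces $\theta_r=0$, because $s$ is not
constant. A translate of $\alpha_x$ then agrees with $\beta_x$ in all moments
through order $2K-2$. The two measures have at most $2K-1$ atoms between them, so
they coincide, contrary to $|A|\ne|B|$.

\section{Proof of Theorem \ref{thm:test}}\label{app:test}

\emph{Lower bound.} Write $k=k_1+\dots+k_j$ with every $k_\ell\ge q$. Take $S$,
$\mu$, and $W$ from Lemma~\ref{lem:mimic}. Let $\alpha_{\ell,s}$ be the law that
it provides for $k'=k_\ell$, with support $A_\ell$. Choose $\lambda>0$ so that
$e^{\lambda v}\in S$ for $v\in[-1,2]$. Put $b_\ell=(\ell-1)/K$ and
$s_\ell(x)=e^{\lambda(x+b_\ell)}$, and let $\Delta>0$ be small.

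The alternative $P$ has $m(v)=e^{\lambda v}$ and $U=Z$. Its classes are the pairs
$(\ell,a)$ with $a\in A_\ell$, and
\begin{align*}
\gamma_{\ell,a}=b_\ell+\lambda^{-1}\log(1+\Delta a),\qquad
\pi_{\ell,a}(x)=j^{-1}\alpha_{\ell,s_\ell(x)}(\{a\}).
\end{align*}
The null model $\wt P$ has intercepts $b_1,\dots,b_j$, membership probabilities
$1/j$, and
\begin{align*}
\wt m(v)=e^{\lambda v}+\Delta\mu(e^{\lambda v}),\qquad\wt U=Z+\Delta W.
\end{align*}
For large $L_0(K)$ and small $\Delta$, both models satisfy A1--A4, the second
belongs to $H_0$, and $D_\gamma(P)\ge c_0\Delta$.

Condition on $X=x$ and on the index $\ell$, which has probability $1/j$ in both
models. With $s=s_\ell(x)$, the response has the law of $s+Z+\Delta s\xi$, where
$\xi\sim\alpha_{\ell,s}$, under $P$. Under $\wt P$, it has the law of
$s+Z+\Delta(\mu(s)+W)$. Lemmas~\ref{lem:kl} and~\ref{lem:mimic} and the convexity
of the divergence give $\KL(P,\wt P)\le C_0\Delta^{2q+2}$. Take
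$\Delta=\delta/c_0$ and apply \eqref{twopoint}.

\emph{Upper bound.} It suffices to prove that
\begin{align}
\dist(P,\wt P)\ge c_0D_\gamma(P)^{q+1}\quad
\text{for all }P\in\cP_k\text{ and }\wt P\in H_0. \label{inverse2}
\end{align}
Indeed, the test that rejects when
$\inf_{\wt P\in H_0}\dist(\mathbb P_n,\wt P)>c_0\delta^{q+1}/3$ then has the
required risk, by \eqref{empirical} and Markov's inequality.

Suppose that \eqref{inverse2} fails, so that $d_n=o(D_\gamma(P_n)^{q+1})$ along
some sequence. Apply Lemma~\ref{lem:limit}. The common limit $G_x=\wt G_x$ has
exactly $j$ atoms $z_1(x)<\dots<z_j(x)$. The classes of $P_n$ therefore fall into
$j$ groups, according to their limiting intercepts
$\gamma_1^0<\dots<\gamma_j^0$. Let $G^\ell_{n,x}$ be the conditional law of
$m_n(x+\gamma_{C,n})$ given $X=x$ and given that $C$ lies in group $\ell$. Let
$\Delta_n$ be the largest range of the intercepts within a group. Since $k>j$, we
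have $D_\gamma(P_n)\le\Delta_n\to0$, and hence $d_n=o(\Delta_n^{q+1})$.

\emph{Step 1: removing the error laws.} Each difference $z_\ell-z_{\ell'}$ with
$\ell\ne\ell'$ is strictly monotone. For fixed $x'$, the $j^2$ sums
$z_\ell(x)+z_{\ell'}(x')$ are thus distinct for all but finitely many $x$. Choose a
nondegenerate compact rectangle $I\times I'$ on which they are distinct. On this
rectangle, define
\begin{align*}
\nu_n=G_{n,x}*\wt G_{n,x'}\quad\text{and}\quad\wt\nu_n=\wt G_{n,x}*G_{n,x'}.
\end{align*}
Each measure is a sum of $j^2$ blocks, and block $(\ell,\ell')$ concentrates
uniformly at $z_\ell(x)+z_{\ell'}(x')$. After normalization, this block is a
translate of $G^\ell_{n,x}$ in $\nu_n$ and a translate of $G^{\ell'}_{n,x'}$ in
$\wt\nu_n$.

Let $\Psi_x(t)=\sum_{r\le N}M_{r,n}(x)t^r/r!$, define $\wt\Psi_x$ likewise, and
let $F_n$ and $\wt F_n$ be as in the proof of Lemma~\ref{lem:limit}. Then
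\begin{align*}
F_n\wt F_n\,(\cL\nu_n-\cL\wt\nu_n)\equiv
(\Psi_x-\wt\Psi_x)\wt\Psi_{x'}-(\Psi_{x'}-\wt\Psi_{x'})\wt\Psi_x\pmod{t^{N+1}}.
\end{align*}
The Taylor coefficients of $1/(F_n\wt F_n)$ through order $N$ are bounded. By
Lemma~\ref{lem:weak}(a), the moments of $\nu_n-\wt\nu_n$ through order $N$ are
$O_w(d_n)$, and they are uniformly $O(d_n^{1/2})=O(\Delta_n)$.

\emph{Step 2: locating the blocks.} Fix one class in each group, and let
$y_{\ell\ell'}$ be the corresponding atom of block $(\ell,\ell')$ of $\nu_n$. These
centers are regular functions of $(x,x')$ and, for large $n$, are uniformly
separated. Every atom of $\nu_n$ lies within $O(\Delta_n)$ of its center. For
$\Pi(y)=\prod_{\ell,\ell'}(y-y_{\ell\ell'})^2$, which has degree $2j^2\le N$,
Step 1 gives
\begin{align*}
\int\Pi\,d\wt\nu_n=\int\Pi\,d\nu_n+O(\Delta_n)=O(\Delta_n).
\end{align*}
Every atom of $\wt\nu_n$ has mass at least $L^{-2}$ and stays away from the
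centers of the other blocks. It therefore lies within $O(\Delta_n^{1/2})$ of the
center of its own block.

\emph{Step 3: isolating one block.} Fix $(\ell,\ell')$. For $0\le r\le q+1$, let
$p_r$ be the Hermite interpolant whose derivatives of orders $0,\dots,2q+3$ agree
with those of $(y-y_{\ell\ell'})^r$ at $y_{\ell\ell'}$ and vanish at the other
centers. Its degree is less than $j^2(2q+4)\le N$. Its coefficients are regular,
because the centers are regular and separated. Put
\begin{align*}
v_n=\Big(\int p_r\,d\nu_n\Big)_{r=0}^{q+1}\quad\text{and}\quad
\wt v_n=\Big(\int p_r\,d\wt\nu_n\Big)_{r=0}^{q+1}.
\end{align*}
These sequences are regular, and $v_n-\wt v_n=O_w(d_n)$ by Step 1. By Step 2 and
Taylor's theorem, they equal the moments about $y_{\ell\ell'}$ of the respective
blocks $(\ell,\ell')$, up to a uniform error $O(\Delta_n^{q+2})$. In particular,
their zeroth coordinates are bounded away from zero.

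Apply Lemma~\ref{lem:weak}(b) to the smooth map that normalizes a moment vector by
its zeroth coordinate and returns the cumulant of order $r$. Cumulants of order at
least two are translation invariant, so
\begin{align}
\kappa_r(G^\ell_{n,x})-\kappa_r(G^{\ell'}_{n,x'})=O_w(d_n)+O(\Delta_n^{q+2}),
\qquad r=2,\dots,q+1. \label{blocks}
\end{align}

\emph{Step 4: rescaling.} Within each group, center the intercepts at one of them
and divide by $\Delta_n$. Along a subsequence, this gives limiting sets $A_\ell$
and laws $\alpha_{\ell,x}$ with support exactly $A_\ell$. Put
$s_\ell(x)=m'(x+\gamma_\ell^0)$, which is positive and strictly increasing. As in
Appendix~\ref{app:upper}, the function $\Delta_n^{-r}\kappa_r(G^\ell_{n,x})$
converges uniformly to $s_\ell(x)^r\kappa_r(\alpha_{\ell,x})$. Divide
\eqref{blocks} by $\Delta_n^r$ and integrate against Lipschitz functions to obtain
\begin{align*}
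s_\ell(x)^r\kappa_r(\alpha_{\ell,x})=s_{\ell'}(x')^r\kappa_r(\alpha_{\ell',x'})
\end{align*}
for all $\ell$ and $\ell'$, all $(x,x')\in I\times I'$, and $r=2,\dots,q+1$. The
left-hand side is thus a constant $\theta_r$ that depends on neither $\ell$ nor
$x\in I$.

Some $A_\ell$ has diameter one, so $\theta_2>0$. Every $A_\ell$ therefore has at
least two points. On the other hand, some group contains at most
$q=\lfloor k/j\rfloor$ classes. For that group, Lemma~\ref{lem:rigid}(c) with
$B=\{0\}$ and $\rho=q+1$ gives $q+1<|A_\ell|+1\le q+1$. This contradiction proves
\eqref{inverse2}. \qed

\end{document}
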